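\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\B}{\mathcal B}
\newcommand{\Nl}{\mathcal N(\lambda)}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\begin{document}
\title{Generic Optimality of Ridge Regression\\ among Kernel Algorithms for Functional Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In kernel-based functional linear regression, the rates of gradient descent keep improving with the regularity index, while those of ridge regression saturate. We prove that this advantage is exceptional, and that the same holds for every other algorithm that sees the curves only through their kernel Gram matrix. Such an algorithm may be nonlinear, distributed, tuned with full knowledge of the model, and supplied with unlimited unlabeled curves. First, for every slope function and every law of the curves, a small finite-rank change of the covariance forces the ridge bias--variance trade-off on any such algorithm. Under standard eigenvalue and moment conditions, ridge regression is therefore locally minimax in this class at every slope. Second, for Gaussian and other sign-symmetric curves we construct one path of nearby covariances, independent of the slope, with the following property. For every slope, ridge regression is optimal in the class up to a logarithmic factor at almost every point of the path, and a polynomially faster rate is possible at no more than one point. No source condition is assumed. A change of kernel, in contrast, can remove saturation along the whole path.
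\end{abstract}

\noindent\textbf{Keywords: functional linear model, learning theory, saturation, gradient descent, ridge regression, reproducing kernel, instance optimality, Kashin subspace}

\section{Introduction}

Since the early days of functional data analysis \cite{rd}, the basic tool for predicting a scalar from a random curve has been the functional linear model
\begin{equation}\label{model}
Y=\int_\Omega X(u)\beta^*(u)\,du+\epsilon=\ip{X}{\beta^*}+\epsilon .
\end{equation}
Here $\Omega\subset\mathbb R^d$ is compact, $X$ is a centered random element of $L^2(\Omega)$ with $\E\|X\|^2<\infty$ and covariance function $C$, the slope $\beta^*$ lies in $L^2(\Omega)$, and the noise $\epsilon$ is centered and independent of $X$. From $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$ one predicts $\ip{X_0}{\beta^*}$ at a new curve $X_0$. The excess risk is the mean squared error of this prediction.

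Functional principal component methods \cite{hh} work well when the slope is aligned with the leading eigenfunctions of $C$. The kernel approach of Yuan and Cai \cite{yc,cy} avoids this requirement. Given a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$ and integral operator $L_K$, it uses ridge regression, or regularized least squares (RLS),
\begin{equation}\label{rls}
\wh\beta_\la=\arg\min_{\beta\in\mathcal H_K}\Big\{\frac1N\sum_{i=1}^N(\ip{X_i}{\beta}-Y_i)^2+\la\|\beta\|_K^2\Big\}.
\end{equation}
Divide-and-conquer versions are analyzed in \cite{tong,ls}. Yu, Fan, Shi and Zhou \cite{yfsz} studied the gradient descent functional learning (GDFL) iteration
\begin{equation}\label{gd}
\beta_0=0,\qquad \beta_{t+1}=\beta_t-\frac{\gamma_t}{N}\sum_{i=1}^N(\ip{X_i}{\beta_t}-Y_i)L_KX_i ,
\end{equation}
its distributed version (DGDFL), which averages the outputs of $m$ machines, and a semi-supervised variant.

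Let $T_{C,K}=L_K^{1/2}L_CL_K^{1/2}$, and suppose that its eigenvalues decay like $j^{-1/\alpha}$. Under the source condition
\begin{equation}\label{source}
\beta^*=L_K^{1/2}T_{C,K}^{\theta}\,g^*,\qquad g^*\in L^2(\Omega),
\end{equation}
the rate obtained in \cite{yfsz} is $N^{-(2\theta+1)/(2\theta+\alpha+1)}$ for every $\theta>0$. For RLS the improvement stops at $\theta=1/2$, with the rate $N^{-2/(2+\alpha)}$. The absence of this \emph{saturation} is a main conclusion of \cite{yfsz}, and it is a standard argument for gradient methods throughout learning theory \cite{bpr,yrc,lc,lzl}. Recent instance-wise comparisons point the same way. Gradient descent is never much worse than ridge regression and can be polynomially better \cite{wu}, and principal component regression dominates all monotone spectral filters \cite{kim}.

Condition \eqref{source}, however, is a joint property of the slope and of the covariance, and the user controls neither. This leaves a basic question open. \emph{For a given slope, does gradient descent, or any other way of using the kernel, learn faster than RLS without a special alignment of the covariance?}

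We show that it does not. Our lower bounds apply to all algorithms based on the Gram matrix $\ip{X_i}{L_KX_j}$. Theorem \ref{t1} shows, with no assumption on the law of the curves, that the bias of RLS is a lower bound for all of them on a small neighborhood of the covariance. Theorem \ref{t2} gives the matching upper bound for RLS, GDFL and DGDFL. Theorem \ref{t3}, the main result, removes the worst case over the neighborhood. It gives a single path of covariances on which, for every slope, RLS is optimal almost everywhere up to logarithms. These statements cover smooth slopes, sparse slopes and slopes outside $\mathcal H_K$ alike.

\section{Main results and discussions}

Throughout, $L_K$ is injective, $L_C$ has infinite rank, and $L_C\beta^*\neq0$. Lower bounds are for Gaussian noise of variance $\sigma^2>0$. Upper bounds only need $\E\epsilon^2\le\sigma^2$.

Let $\mu_1\ge\mu_2\ge\cdots>0$ be the nonzero eigenvalues of $L_C^{1/2}L_KL_C^{1/2}$, with orthonormal eigenfunctions $\varphi_j$. They are also the nonzero eigenvalues of $T_{C,K}$. Put
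\[
\psi_j=L_C^{1/2}\varphi_j,\qquad z_j=\mu_j^{-1}\ip{X}{L_K\psi_j},\qquad b_j=\ip{\psi_j}{\beta^*},\qquad T=\operatorname{diag}(\mu_j).
\]
The \emph{scores} $z_j$ are uncorrelated with unit variance. For $x\in\ell^2$ write $z\cdot x=\sum_jz_jx_j$, a mean square limit. By Lemma \ref{lexp} below,
\begin{equation}\label{exp}
X=\sum_jz_j\psi_j,\qquad \ip{X}{\beta^*}=z\cdot b .
\end{equation}

\paragraph{Gram rules.} Let $X_0$ be the test curve, $X_1,\dots,X_N$ the labeled curves, and $X_{N+1},X_{N+2},\dots$ an infinite supply of unlabeled curves, all independent. Let $G=(\ip{X_i}{L_KX_j})_{i,j\ge0}$. A \emph{Gram rule} predicts $F(G,Y_1,\dots,Y_N,\omega)$, where $F$ is any measurable function and $\omega$ is independent randomness. The function $F$ may be designed with knowledge of the whole model.

RLS and all three algorithms of \cite{yfsz} are Gram rules. So are stochastic, accelerated and decentralized gradient methods in $\mathcal H_K$, kernel principal component regression, kernel partial least squares, and Nystr\"om methods with sample curves as landmarks, with or without cross-validation. Any procedure trained on features $\ip{X}{W_i}$, where the $W_i$ are independent centered Gaussian processes with covariance $K$, is also covered, since these features can be simulated from $G$.

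\paragraph{Tilts.} A \emph{tilt} is an operator $V$ on $\ell^2$ with $VTV^*=T$ and $\|V-I\|\le1/2$. Its \emph{size} is $\|V-I\|$ and its \emph{rank} is the rank of $V-I$. With $(e_j)$ the standard basis, the tilted curve is
\[
X_V=\sum_j(z\cdot Ve_j)\,\psi_j .
\]
By Proposition \ref{pseq}, a tilt of size at most $\delta$ gives a covariance $C_V$ with
\begin{equation}\label{loewner}
(1-\delta)^2L_C\preceq L_{C_V}\preceq(1+\delta)^2L_C .
\end{equation}
It changes neither the eigenvalues $\mu_j$ nor the norm $\|L_K^{1/2}X\|$, so the capacity and boundedness assumptions of \cite{yfsz} are preserved exactly. Gaussian curves remain Gaussian. We write $\R_N(F,V)$ for the expected excess risk of $F$ in model \eqref{model} with $X$ replaced by $X_V$. \emph{The kernel and the slope $\beta^*$ stay fixed.}

\paragraph{The ridge benchmark.} For $x\in\ell^2$ and $\la>0$ let
\begin{equation}\label{bias}
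\B_x(\la)=\sum_j\frac{\la^2x_j^2}{\mu_j^2+\la^2}=\min_{w\in\ell^2}\big\{\|x-Tw\|^2+\la^2\|w\|^2\big\},\qquad \B=\B_b .
\end{equation}
Within a factor of two, $\B(\la)$ is the squared bias of population ridge regression. Define
\[
k_N=\min\{k\ge1:\ \B(\mu_k)\le\sigma^2k/N\},\qquad \Phi_N=\sigma^2k_N/N .
\]
Then $\Phi_N$ is within a factor of two of $\min_k\{\B(\mu_k)+\sigma^2k/N\}$. The sequence $k_N$ is nondecreasing. Since $\B(\mu_k)$ is positive and tends to zero, $k_N\to\infty$ and $k_N=o(N)$.

Some results use the following conditions.
\begin{enumerate}
\item[(A1)] $c_1j^{-1/\alpha}\le\mu_j\le c_2j^{-1/\alpha}$ for all $j$, with $c_1,c_2>0$ and $0<\alpha<1$.
\item[(A2)] $\E\ip{X}{f}^4\le\kappa_4(\E\ip{X}{f}^2)^2$ for all $f\in L^2(\Omega)$.
\item[(A3)] The law of $(z_j)_{j\ge1}$ does not change when the sign of any one coordinate is reversed.
\end{enumerate}
Conditions (A1) and (A2) are those of \cite{cy}. Conditions (A2) and (A3) hold for all Gaussian curves, and for independent symmetric scores with bounded fourth moments. Constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $\alpha,c_1,c_2,\kappa_4$. Constants in $O(\cdot)$ may also depend on $\beta^*$ and $\sigma$.

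The function $\B$ is increasing and $\B(\la)/\la^2$ is decreasing. Hence (A1) implies, for some $c>0$ depending on the model,
\begin{equation}\label{sat}
\Phi_N\ge cN^{-2/(2+\alpha)}\qquad\text{for all large }N,
\end{equation}
however smooth the slope is. Under \eqref{source} we have $(b_j/\mu_j^{\theta+1/2})_j\in\ell^2$, and so $\B(\la)=O(\la^{\min\{2\theta+1,2\}})$.

\subsection{A lower bound for all Gram rules}

The first result needs none of (A1)--(A3).

\begin{thm}\label{t1}
Let $0<\delta\le1/2$, and let $\mathcal V_\delta$ be the set of tilts of size at most $\delta$ and rank at most two. For every Gram rule $F$ and all integers $N,q\ge1$,
\begin{equation}\label{lb}
\sup_{V\in\mathcal V_\delta}\R_N(F,V)\ge\frac1{15}\min\Big\{\frac{\delta^2\B(\mu_{8q})}{144},\ \frac{\sigma^2q}{N}\Big\}.
\end{equation}
In particular, the left side is at least $\delta^2\Phi_N/4320$ whenever $k_N>8$.
\end{thm}

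The reason why the ridge bias appears is simple. A tilt mixes the coefficients of the slope. It can move a coefficient from the eigenvalue $\mu_j$ to a larger eigenvalue at full strength. It can move it to a smaller eigenvalue $\la$ after damping by $\la/\mu_j$. These are, up to constants, the weights in \eqref{bias}.

Under (A1), taking $q$ of order $(\delta^2N)^{\alpha/(2+\alpha)}$ in \eqref{lb} gives a lower bound of order $\delta^{2\alpha/(2+\alpha)}N^{-2/(2+\alpha)}$ once $\delta^2N$ is large. For $\theta>1/2$, the rate $N^{-(2\theta+1)/(2\theta+\alpha+1)}$ is thus lost as soon as $\delta\gg N^{-(\theta-1/2)/(2\theta+\alpha+1)}$.

\subsection{Local optimality of RLS, GDFL and DGDFL}

Split the labeled sample into $m\ge1$ parts of size $n=N/m$, and fix $\la>0$. Let $F_\la$ be the average of $m$ local estimators of one of two kinds. The first is RLS with parameter $\la$. The second is GDFL with nonnegative stepsizes satisfying $\gamma_t\max_i\|L_K^{1/2}X_i\|^2\le1$ and $1\le\la\sum_t\gamma_t\le2$. The stepsizes may depend on the local Gram matrix. The case $m=1$ gives \eqref{rls} and \eqref{gd}.

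\begin{thm}\label{t2}
Assume (A1) and (A2). There is $M_0$, depending only on $\alpha,c_1,c_2,\kappa_4$, such that for every $k\ge1$, every $n\ge M_0k$ and every tilt $V$,
\[
\R_N(F_{\mu_k},V)\lesssim\B(\mu_k)+\sigma^2k/N .
\]
\end{thm}

Taking $k=k_N$ and applying Theorem \ref{t1} gives the local minimax risk at every slope.

\begin{cor}\label{c1}
Assume (A1) and (A2), and let $8<k_N\le N/M_0$, which holds for all large $N$. Then
\[
\inf_{F\ \mathrm{Gram}}\ \sup_{V\ \mathrm{tilt}}\R_N(F,V)\asymp\Phi_N .
\]
This order is attained by RLS, by GDFL, and by DGDFL with $m\le N/(M_0k_N)$ machines, without unlabeled data.
\end{cor}

\subsection{Generic optimality of RLS}

In Theorem \ref{t1} the unfavorable covariance may depend on the slope, on the sample size and on the algorithm. The next result removes all three dependences.

\begin{thm}\label{t3}
Assume (A1) and (A3). There is a continuous path of tilts $(V_s)_{|s|\le1}$, depending only on $(\mu_j)$, with $\|V_s-I\|\le|s|/2$ and the following property. Put
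\[
\R_N^*(s)=\inf_{F\ \mathrm{Gram}}\R_N(F,V_s).
\]
Then for every slope $\beta^*$, all $\sigma$ and $N$ with $k_N\ge2$, and all $s,s'\in[-1,1]$,
\begin{equation}\label{pair}
\R_N^*(s)+\R_N^*(s')\gtrsim(s-s')^2\,\frac{\Phi_N}{(\log k_N)^2}.
\end{equation}
\end{thm}

There is no supremum in the definition of $\R_N^*(s)$. The best rule is chosen separately for each covariance, slope and sample size. Let $\R_N^{\rm RLS}(s)$ be the infimum over $\la$ of the expected excess risk of \eqref{rls} under the tilt $V_s$.

\begin{cor}\label{c2}
Assume (A1)--(A3). For every slope $\beta^*$ the following hold.
\begin{enumerate}
\item[(i)] There is at most one $s$ with $\R_N^*(s)=o\big(\R_N^{\rm RLS}(s)/(\log N)^2\big)$.
\item[(ii)] For almost every $s$ and all sufficiently large $N$,
\[
\R_N^*(s)\le\R_N^{\rm RLS}(s)\le(\log N)^5\,\R_N^*(s).
\]
\item[(iii)] Suppose that \eqref{source} holds for the untilted covariance with some $\theta>1/2$. Then there is $c>0$ such that, for every $s\ne0$ and all sufficiently large $N$,
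\[
\R_N^*(s)\ge c\,s^2N^{-2/(2+\alpha)}(\log N)^{-2}.
\]
\end{enumerate}
\end{cor}

By (iii), a single covariance, arbitrarily close to $C$, makes all Gram rules saturate on all slopes with $\theta>1/2$ at once. For $\theta\le1/2$, Theorem \ref{t2} shows that the rates of \cite{yfsz} survive every tilt. The threshold of stability is therefore exactly the saturation index of RLS.

The loss in (iii) is a defect of the algorithms. The information is still in the data.

\begin{cor}\label{c3}
Assume (A1), (A2), $L_C=L_K^\nu$ for some $\nu>0$, and \eqref{source} with $\theta\ge0$. Let $K'$ be the kernel of $L_K^{1+2\theta(1+\nu)}$. Then suitably tuned RLS with kernel $K'$ has expected excess risk $O(N^{-(2\theta+1)/(2\theta+\alpha+1)})$, uniformly over all tilts.
\end{cor}

\subsection{Some further remarks}

\subsubsection{Remarks on earlier work}
Saturation of ridge regression itself is proved in \cite{lzl}. The instance-wise comparisons of \cite{wu,kim} are between particular algorithms at a fixed covariance. Our proofs take place in a sequence model and apply equally to their setting of linear regression in a Hilbert space. They show that, for power-law spectra, the polynomial gains over ridge regression found there are exceptional.

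Lower bounds by symmetrization for rotation invariant learners appear in \cite{ng,wkja}, for sparse targets and symmetric designs. Ayme and Loureiro \cite{al} give a fixed-target bound for rotation invariant rules that are linear in the labels. Lemma \ref{lsign} is a version of this idea. It has also long been known that high-order source conditions carry hidden constraints. Examples are the boundary bias of smoothing splines \cite{rr} and the limited range of indices in Hilbert scale estimates \cite{nat}. Corollary \ref{c2}(iii) is in the spirit of von Neumann's theorem on disjoint operator ranges \cite{fw}.

Theorem \ref{t2} is a bound of a familiar type \cite{lc,tb,wu}, proved by the small-ball method \cite{km}. We include it to have a matching statement in expectation. The contributions of this paper are Theorems \ref{t1} and \ref{t3} and their consequences. The proof of Theorem \ref{t3} uses Kashin's almost Euclidean subspaces \cite{kashin}.

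\subsubsection{Remarks on the scope of the results}
The theorems of \cite{yfsz} are not contradicted. What fails after a tilt is hypothesis \eqref{source} for $\theta>1/2$. Our lower bounds do not cover rules that use point values of the curves, their $L^2$ inner products, or a second kernel, and Corollary \ref{c3} shows that some such restriction is necessary. The word ``generic'' refers to the paths of Theorem \ref{t3}, one of which passes through every law satisfying (A1) and (A3). We have not determined the best powers of the logarithm.

\section{Preliminary results}

\subsection{Reduction to a sequence model}

\begin{lem}\label{lexp}
The scores are orthonormal, $\ip{\psi_i}{L_K\psi_j}=\mu_j\mathbf 1_{i=j}$, and \eqref{exp} holds in mean square.
\end{lem}
\begin{proof}
Since $L_C^{1/2}L_K\psi_j=\mu_j\varphi_j$, we get $\E z_iz_j=\mathbf 1_{i=j}$, $\ip{\psi_i}{L_K\psi_j}=\mu_j\mathbf 1_{i=j}$, and $\E[\ip{X}{f}z_j]=\ip{\psi_j}{f}$ for $f\in L^2(\Omega)$. As $L_K$ is injective, $(\varphi_j)$ is an orthonormal basis of $(\ker L_C)^\perp$. Thus $\sum_j\ip{\psi_j}{f}^2=\|L_C^{1/2}f\|^2=\E\ip{X}{f}^2$. This is equality in Bessel's inequality, so $\ip{X}{f}=\sum_jz_j\ip{\psi_j}{f}$. Since $\sum_j\|\psi_j\|^2=\operatorname{Tr}L_C<\infty$, the series $\sum_jz_j\psi_j$ converges in mean square, and its sum is $X$.
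\end{proof}

Let $z^{(i)}$ be the score sequence of $X_i$, and let $\phi_i=(\sqrt{\mu_j}\,z^{(i)}_j)_j\in\ell^2$. By Lemma \ref{lexp}, $G_{ij}=\ip{\phi_i}{\phi_j}$. For $x\in\ell^2$ consider the labels $Y_i=z^{(i)}\cdot x+\epsilon_i$ and define
\[
\R_N(F\mid x)=\E\big[F(G,Y_1,\dots,Y_N,\omega)-z^{(0)}\cdot x\big]^2 .
\]

\begin{pro}\label{pseq}
Let $V$ be a tilt of size at most $\delta$. Then \eqref{loewner} holds. Tilting all curves leaves $G$ unchanged almost surely, and $T_{C_V,K}$ has the nonzero eigenvalues $\mu_j$. Moreover,
\begin{equation}\label{red}
\R_N(F,V)=\R_N(F\mid Vb),\qquad \tfrac14\B(\la)\le\B_{Vb}(\la)\le4\B(\la).
\end{equation}
\end{pro}
\begin{proof}
The series defining $X_V$ converges in mean square because $V$ is bounded. For $f\in L^2(\Omega)$ we have $\ip{X_V}{f}=z\cdot V(\ip{\psi_j}{f})_j$. This gives \eqref{loewner} and $\ip{X_V}{\beta^*}=z\cdot Vb$.

The relation $VTV^*=T$ says that $\|T^{1/2}V^*x\|=\|T^{1/2}x\|$ for all $x$. So there is an isometry $U$ of $\ell^2$ with $UT^{1/2}=T^{1/2}V^*$. For $\phi=(\sqrt{\mu_j}z_j)_j$,
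\[
\ip{U\phi}{e_j}=z\cdot T^{1/2}U^*e_j=\sqrt{\mu_j}\,(z\cdot Ve_j).
\]
These are the coordinates of $L_K^{1/2}X_V$ in the orthonormal system $\mu_j^{-1/2}L_K^{1/2}\psi_j$. Hence $L_K^{1/2}X_V$ is an isometric image of $\phi$. This proves the claims on $G$ and on the eigenvalues, and the first identity in \eqref{red}.

Finally, $\|V\|,\|V^{-1}\|\le2$ and $T(V^*)^{-1}=VT$. If $w$ attains the minimum \eqref{bias} for $b$, then testing the minimum for $Vb$ at $(V^*)^{-1}w$ gives $\B_{Vb}\le4\B$. The same argument with $V^{-1}$ gives the other inequality.
\end{proof}

Tilts will be built as exponentials. If $L$ is bounded and $LT$ is skew-adjoint, then $e^{tL}Te^{tL^*}$ has derivative zero in $t$. Hence $e^L$ is a tilt whenever $\|e^L-I\|\le1/2$.

\subsection{Basic testing lemmas}

The first lemma is a form of Assouad's argument.

\begin{lem}\label{lass}
Let $w_1,\dots,w_q$ be orthonormal in $\ell^2$, let $x_0\in\ell^2$, and let $a_j^2\le\sigma^2/N$ for $j\le q$. For every Gram rule $F$, the average of $\R_N(F\mid x_0+\sum_j\varepsilon_ja_jw_j)$ over $\varepsilon\in\{-1,1\}^q$ is at least $\frac1{15}\sum_ja_j^2$.
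\end{lem}
\begin{proof}
Let $\E_0$ denote expectation over the test curve. Put $\wh t_j=\E_0[F\,(z^{(0)}\cdot w_j)]-\ip{x_0}{w_j}$ if $\E_0F^2<\infty$, and $\wh t_j=0$ otherwise. This is a function of the labels, of $\omega$, and of $(z^{(i)})_{i\ge1}$. By Bessel's inequality the risk is at least $\sum_j\E(\wh t_j-\varepsilon_ja_j)^2$.

Fix all signs except $\varepsilon_j$, and let $P_\pm$ be the two laws of the data. Their Kullback--Leibler divergence is $2Na_j^2/\sigma^2\le2$. By \cite[Lemma 2.6]{tsy}, $\int\min(dP_+,dP_-)\ge\frac12e^{-2}\ge\frac1{15}$. Since $(t-a_j)^2+(t+a_j)^2\ge2a_j^2$ for all $t$, the average of $\E(\wh t_j-\varepsilon_ja_j)^2$ over $\varepsilon_j$ is at least $a_j^2/15$. Now average over the other signs and sum over $j$.
\end{proof}

Denote the energy of $x$ below the noise level by
\[
\Psi_N(x)=\sum_jx_j^2\,\mathbf 1\{x_j^2\le\sigma^2/N\}.
\]

\begin{lem}\label{lsign}
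Under (A3), $\R_N(F\mid x)\ge\Psi_N(x)/15$ for every Gram rule $F$ and every $x\in\ell^2$.
\end{lem}
\begin{proof}
Reverse the sign of the $j$th score of every curve. This preserves the law of the scores and the value of $G$, and it acts on $z\cdot x$ by replacing $x_j$ with $-x_j$. So $\R_N(F\mid x)$ is invariant under finitely many sign changes in $x$. Apply Lemma \ref{lass} to any finite set of coordinates with $x_j^2\le\sigma^2/N$, and take the supremum over such sets.
\end{proof}

\section{Analysis of rank-two tilts}

\subsection{Spheres of tilted slopes}

\begin{pro}\label{psph}
Let $q\ge1$, $0<\delta\le1/2$ and $0<R\le\delta\sqrt{\B(\mu_{8q})}/12$. There are $x_0\in\ell^2$ and a $q$-dimensional subspace $W\subset\ell^2$ such that
\[
\{x_0+y:\ y\in W,\ \|y\|=R\}\subset\{Vb:\ V\in\mathcal V_\delta\}.
\]
\end{pro}
\begin{proof}
Let $J=\{1,\dots,4q\}$. For $u$ supported in $J$ and $v$ supported in $J^c$, define
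\[
Lx=\ip{v}{x}u-\ip{T^{-1}u}{x}Tv .
\]
Then $LTx=\ip{Tv}{x}u-\ip{u}{x}Tv$, so $LT$ is skew-adjoint. Since the $\mu_j$ decrease, $\|L\|\le2\|u\|\|v\|$. If $\|u\|\|v\|\le\delta/4$, then $\|e^L-I\|\le e^{\delta/2}-1\le\delta$, and so $V=e^L\in\mathcal V_\delta$.

The supports are disjoint, which gives
\[
Lu=-\ip{u}{T^{-1}u}Tv,\qquad L(Tv)=\ip{v}{Tv}u .
\]
Thus $L^3=-\zeta^2L$, where $\zeta^2=\ip{u}{T^{-1}u}\ip{v}{Tv}\le\|u\|^2\|v\|^2$. Consequently
\begin{equation}\label{rod}
Vb=b+\frac{\sin\zeta}{\zeta}Lb+\frac{1-\cos\zeta}{\zeta^2}L^2b,\qquad \frac{\sin\zeta}{\zeta}\ge\frac12 .
\end{equation}

Next, on any set of $4q$ coordinates there is a $q$-dimensional subspace $W$ and a number $\gamma$ such that
\begin{equation}\label{sec}
\ip{y}{T^{-1}y}=\gamma\|y\|^2,\qquad \ip{T^{-1}y}{b}=0\qquad(y\in W).
\end{equation}
Indeed, let $\gamma$ be a median of the $4q$ numbers $1/\mu_j$, and pair each coordinate in the lower half with one in the upper half. Each pair supports a unit vector $y$ with $\ip{y}{T^{-1}y}=\gamma$. These $2q$ vectors have disjoint supports, so the first identity holds on their span. The second identity costs at most one dimension.

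By \eqref{bias}, $\B(\mu_{8q})\le\|b_{J^c}\|^2+\mu_{8q}^2\|T^{-1}b_J\|^2$. One of the two terms is at least $\B(\mu_{8q})/2$. Let $0<\varrho\le\delta/4$.

\emph{Case 1: the first term is large.} Take $W$ on the coordinates $J$. Let $v=b_{J^c}/\|b_{J^c}\|$, and let $u$ range over the vectors of norm $\varrho$ in $W$. By \eqref{sec},
\[
Lb=\|b_{J^c}\|\,u,\qquad L^2b=-\gamma\varrho^2\|b_{J^c}\|\,Tv,\qquad \zeta^2=\gamma\varrho^2\ip{v}{Tv}.
\]

\emph{Case 2: the second term is large.} Take $W$ on the coordinates $4q+1,\dots,8q$. Let $u=T^{-1}b_J/\|T^{-1}b_J\|$ and $v=T^{-1}y$, where $y$ ranges over the vectors of norm $\varrho\mu_{8q}$ in $W$. Then $\|v\|\le\varrho$, and by \eqref{sec},
\[
Lb=-\|T^{-1}b_J\|\,y,\qquad L^2b=-\gamma\varrho^2\mu_{8q}^2\|T^{-1}b_J\|\,u,\qquad \zeta^2=\gamma\varrho^2\mu_{8q}^2\ip{u}{T^{-1}u}.
\]

In both cases $L^2b$ and $\zeta$ depend only on $\varrho$, while $Lb$ runs over a whole sphere of $W$. By \eqref{rod}, $Vb$ runs over a translate of a sphere of $W$. Its radius is continuous in $\varrho$ and tends to zero with $\varrho$. At $\varrho=\delta/4$ it is at least $(\delta/8)\sqrt{\B(\mu_{8q})/2}\ge R$. Some $\varrho$ therefore gives the radius $R$.
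\end{proof}

\subsection{Deriving the lower bound: proof of Theorem \ref{t1}}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $R^2$ be the minimum in \eqref{lb}. The sphere of Proposition \ref{psph} contains the points $x_0+Rq^{-1/2}\sum_j\varepsilon_jw_j$, where $(w_j)$ is an orthonormal basis of $W$. Since $R^2/q\le\sigma^2/N$, Lemma \ref{lass} and \eqref{red} give \eqref{lb}.

If $k_N>8$, take $q=\lfloor(k_N-1)/8\rfloor\ge k_N/16$. Then $8q<k_N$, so $\B(\mu_{8q})>8q\sigma^2/N$. The right side of \eqref{lb} is then at least $\delta^2\sigma^2q/(270N)\ge\delta^2\Phi_N/4320$.
\end{proof}

\section{Analysis of RLS and DGDFL}

\subsection{The empirical operator}

For a local sample of size $n$, put
\[
\wh T=\frac1n\sum_{i=1}^n\phi_i\otimes\phi_i,\qquad Q=\|(T+\la)^{1/2}(\wh T+\la)^{-1/2}\|^2,\qquad \Nl=\sum_j\frac{\mu_j}{\mu_j+\la}.
\]
Finite combinations of scores are linear functionals of $X$. So (A2) and Fatou's lemma give $\E(z\cdot x)^4\le\kappa_4\|x\|^4$ for all $x\in\ell^2$.

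\begin{lem}\label{lq}
If (A2) holds and $n\ge4096\kappa_4\Nl$, then $\E Q^2\le16+(1+\mu_1/\la)^2e^{-n/(128\kappa_4^2)}$.
\end{lem}
\begin{proof}
Let $\mathcal F=\{f\in\ell^2:\ip{f}{Tf}=1,\ \la\|f\|^2\le1\}$ and $\chi(t)=\min\{t^2,2\kappa_4\}$. Since $\chi(t)\ge t^2-t^4/(2\kappa_4)$, we have $\E\chi(\ip{f}{\phi_1})\ge1/2$ on $\mathcal F$. Set
\[
Z=\sup_{f\in\mathcal F}\Big\{\E\chi(\ip{f}{\phi_1})-\frac1n\sum_i\chi(\ip{f}{\phi_i})\Big\}.
\]
The function $\chi$ is $2\sqrt{2\kappa_4}$-Lipschitz, and $\|(T+\la)^{1/2}f\|^2\le2$ on $\mathcal F$. With independent random signs $\varepsilon_i$, symmetrization and contraction \cite[Chapter 11]{blm} give
\[
\E Z\le8\sqrt{\kappa_4}\;\E\Big\|(T+\la)^{-1/2}\frac1n\sum_i\varepsilon_i\phi_i\Big\|\le8\sqrt{\kappa_4\Nl/n}\le\frac18 .
\]
Changing one curve changes $Z$ by at most $2\kappa_4/n$. By the bounded differences inequality, $Z\le1/4$ outside an event of probability $e^{-n/(128\kappa_4^2)}$. When $Z\le1/4$, every $f$ satisfies either $\ip{f}{Tf}\le\la\|f\|^2$ or $\ip{f}{Tf}\le4\ip{f}{\wh Tf}$. Hence $Q\le4$. In all cases $Q\le1+\mu_1/\la$.
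\end{proof}

\subsection{Error decomposition: proof of Theorem \ref{t2}}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $\la=\mu_k$ and $x=Vb$. By (A1), $\Nl\lesssim k$ and $\mu_1/\la\lesssim k^{1/\alpha}$. So for $M_0$ large enough, Lemma \ref{lq} gives $\E Q^2\lesssim1$.

In the sequence model a local estimator predicts $\ip{\wh f}{\phi_0}$, where $\wh f=g(\wh T)\frac1n\sum_iY_i\phi_i$. Its excess risk is $\|T^{1/2}\wh f-x\|^2$. The residual function $r(u)=1-ug(u)$ equals $\la/(u+\la)$ for RLS and $\prod_t(1-\gamma_tu)$ for GDFL. In both cases $0\le r\le1$, $ur(u)\le\la$ and $0\le\la g\le2$ on the spectrum of $\wh T$. Therefore
\begin{equation}\label{filter}
(u+\la)r(u)\le2\la,\qquad (u+\la)\,u\,g(u)^2\le3 .
\end{equation}
Let $w$ attain the minimum \eqref{bias} for $x$, and let $\xi_i=z^{(i)}\cdot(x-Tw)$. Then $Y_i=\ip{T^{1/2}w}{\phi_i}+\xi_i+\epsilon_i$, and $T^{1/2}\wh f-x=(Tw-x)+S_1+S_2+S_3$ with
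\[
S_1=-T^{1/2}r(\wh T)T^{1/2}w,\quad S_2=T^{1/2}g(\wh T)\frac1n\sum_i\xi_i\phi_i,\quad S_3=T^{1/2}g(\wh T)\frac1n\sum_i\epsilon_i\phi_i .
\]
Using $\|T^{1/2}(\wh T+\la)^{-1/2}\|^2\le Q$ and \eqref{filter}, we obtain
\[
\|S_1\|^2\le4Q^2\la^2\|w\|^2,\qquad \|S_2\|^2\le\frac{3Q}{n}\sum_i\xi_i^2,
\]
\[
\E\big[\|S_3\|^2\mid\text{curves}\big]\le\frac{3\sigma^2}{n}\operatorname{Tr}\big(T(\wh T+\la)^{-1}\big)\le\frac{3Q\sigma^2\Nl}{n}.
\]
By the Cauchy--Schwarz inequality, $\E[Q\xi_i^2]\le(\kappa_4\E Q^2)^{1/2}\|x-Tw\|^2$. So the first three terms of the decomposition have mean square $\lesssim\B_x(\la)$. By convexity the same is true of their average over the machines. Given the curves, the $m$ terms $S_3$ are independent and centered, so their average has mean square $\lesssim\sigma^2k/N$. Now apply \eqref{red}.
\end{proof}

\section{Analysis of a generic path of covariances}

By Lemma \ref{lsign}, a Gram rule can beat the benchmark only if the small coefficients of the slope carry little energy. We construct a flow under which this cannot happen at two different times. One part of the flow spreads sparse vectors inside blocks of comparable eigenvalues. The other part sends leading coefficients to all later blocks.

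\subsection{Construction of the path}

Split $\mathbb N$ into consecutive blocks $I_1,I_2,\dots$ of sizes $n_\ell=6\cdot4^{\ell-1}$. The blocks before $I_\ell$ contain $n_\ell/3-2$ indices in total. In this section $x_{[\ell]}$ denotes the restriction of $x$ to $I_\ell$. Put $\rho=4^{-1/\alpha}<1/4$, and let $\bar T$ be the diagonal operator equal to $\rho^\ell$ on $I_\ell$. By (A1), the diagonal operator $\Lambda=(T\bar T^{-1})^{1/2}$ has entries $\asymp1$.

We use Kashin's theorem \cite{kashin} in the following form \cite[Chapter 6]{pisier}. There is an absolute constant $c_*\in(0,1)$ such that, for $n$ divisible by $3$, a uniformly random subspace of $\mathbb R^n$ of dimension $2n/3$ satisfies, with probability at least $3/4$,
\[
\|y\|_1\ge c_*\sqrt n\,\|y\|\qquad\text{for all its vectors }y .
\]
Apply this twice to the columns of one random orthogonal matrix. We obtain an orthogonal decomposition $\mathbb R^{I_\ell}=W_\ell^1\oplus W_\ell^2\oplus W_\ell^3$ into parts of dimension $n_\ell/3$, such that the inequality holds on both $W_\ell^1\oplus W_\ell^2$ and $W_\ell^2\oplus W_\ell^3$. Let $y$ lie in one of these two subspaces, and let $S$ be an index set. Since $\|y\|_1\le\sqrt{|S|}\,\|y\|+\sqrt{n_\ell}\,\|y_{S^c}\|$, we have
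\begin{equation}\label{kash}
\|y\|\le\frac{2}{c_*}\|y_{S^c}\|\qquad\text{whenever }|S|\le c_*^2n_\ell/4 .
\end{equation}

The dimension $n_\ell/3$ is even. So there is a skew-symmetric operator $A_\ell$ on $\mathbb R^{I_\ell}$ that maps $W_\ell^1$ isometrically onto itself and vanishes on $W_\ell^2\oplus W_\ell^3$. Choose also a linear isometry $O_\ell$ from $\mathbb R^{I_1\cup\dots\cup I_{\ell-1}}$ into $W_\ell^2$, with $O_1=0$. Set
\[
M=9/c_*^2,\qquad a=1/(8M),\qquad a_\ell=a/\ell,
\]
and define $\bar L=A+L_\downarrow+L_\uparrow$ by
\[
(Ax)_{[\ell]}=A_\ell x_{[\ell]},\qquad (L_\downarrow x)_{[\ell]}=a_\ell O_\ell\big((\rho^{\ell-i}x_{[i]})_{i<\ell}\big),\qquad L_\uparrow x=-\sum_\ell a_\ell O_\ell^*x_{[\ell]} .
\]
The operator $A\bar T$ is skew-adjoint, and $L_\uparrow\bar T=-(L_\downarrow\bar T)^*$. Hence $\bar L\bar T$ is skew-adjoint. For $L=\Lambda\bar L\Lambda^{-1}$, so is $LT=\Lambda\bar L\bar T\Lambda$. The path will be $V_s=e^{st_1L}$ for a small constant $t_1$.

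\subsection{A two-time uncertainty inequality}

For $\ell\ge1$ define
\[
p_\ell(x)^2=\sum_{i\ge\ell}\|x_{[i]}\|^2,\qquad h_\ell(x)^2=\sum_{i<\ell}\rho^{2(\ell-i)}\|x_{[i]}\|^2,\qquad \tn{x}_\ell=p_\ell(x)+a_\ell h_\ell(x).
\]
Each $\tn{\cdot}_\ell$ is equivalent to the norm of $\ell^2$, and $\tn{\cdot}_1$ equals it. Note that $\|(L_\downarrow x)_{[\ell]}\|=a_\ell h_\ell(x)$.

\begin{lem}\label{lbd}
For all $\ell$ and $x$, we have $p_\ell(L_\uparrow x)\le2a\,p_\ell(x)$ and $\tn{\bar Lx}_\ell\le7\tn{x}_\ell$.
\end{lem}
\begin{proof}
Write $p=p_\ell(x)$ and $h=h_\ell(x)$. The operator $A$ increases neither quantity. The vector $O_i^*x_{[i]}$ has norm at most $\|x_{[i]}\|$ and is supported on the blocks before $I_i$. Since $\sum_ia_i^2\le4a^2$,
\[
p_\ell(L_\uparrow x)\le\sum_{i>\ell}a_i\|x_{[i]}\|\le2ap,\qquad h_\ell(L_\uparrow x)\le\sum_ia_i\min\{1,\rho^{\ell-i}\}\|x_{[i]}\|\le2a(p+h).
\]
For $i\ge\ell$ we have $h_i(x)^2=\rho^{2(i-\ell)}h^2+\sum_{\ell\le j<i}\rho^{2(i-j)}\|x_{[j]}\|^2$. For $i<\ell$ we have $\rho^{\ell-i}h_i(x)\le h$. Hence
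\[
p_\ell(L_\downarrow x)^2\le a_\ell^2\sum_{i\ge\ell}h_i(x)^2\le\frac{a_\ell^2(p^2+h^2)}{1-\rho^2},\qquad h_\ell(L_\downarrow x)^2\le\sum_{i<\ell}a_i^2h^2 .
\]
Thus $p_\ell(L_\downarrow x)\le2a_\ell(p+h)$ and $h_\ell(L_\downarrow x)\le2ah$. Add these bounds and use $a_\ell\le a\le1$.
\end{proof}

\begin{pro}\label{punc}
Let $\ell\ge1$ and let $S\subset\mathbb N$ satisfy $|S|\le c_*^2n_\ell/4$. Let $\pi(x)$ be the norm of the restriction of $x$ to $(\bigcup_{i\ge\ell}I_i)\setminus S$. For all $x\in\ell^2$ and $|t|\le t_0:=1/(400M)$,
\[
|t|\,\tn{x}_\ell\le16M\big(\pi(x)+\pi(e^{t\bar L}x)\big).
\]
\end{pro}
\begin{proof}
Fix $i\ge\ell$, and write $|y|=\|y_{S^c}\|$ for $y\in\mathbb R^{I_i}$. Let $x'$ be the projection of $x_{[i]}$ on $W_i^1$, and let $d_i=|(\bar Lx)_{[i]}|+\|(L_\uparrow x)_{[i]}\|$.

The vector $(\bar Lx-L_\uparrow x)_{[i]}$ lies in $W_i^1\oplus W_i^2$. Its two orthogonal components have norms $\|x'\|$ and $a_ih_i(x)$. By \eqref{kash},
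\[
\|x'\|+a_ih_i(x)\le3d_i/c_* .
\]
The vector $x_{[i]}-x'$ lies in $W_i^2\oplus W_i^3$. By \eqref{kash} again, $\|x_{[i]}-x'\|\le(2/c_*)(|x_{[i]}|+\|x'\|)$. Together these give
\[
\|x_{[i]}\|+a_ih_i(x)\le M\big(|x_{[i]}|+d_i\big).
\]
Take the Euclidean norm of both sides over $i\ge\ell$. The left side is at least $\max\{p_\ell(x),a_\ell h_\ell(x)\}\ge\tn{x}_\ell/2$. By Lemma \ref{lbd}, the right side is at most $M(\pi(x)+\pi(\bar Lx)+2a\,p_\ell(x))$. Since $2aM=1/4$, we obtain
\begin{equation}\label{lin}
\tn{x}_\ell\le4M\big(\pi(x)+\pi(\bar Lx)\big).
\end{equation}

By Lemma \ref{lbd} and the exponential series, $\tn{e^{t\bar L}x-x-t\bar Lx}_\ell\le49t^2\tn{x}_\ell$ for $|t|\le1/7$. The seminorm $\pi$ is dominated by $\tn{\cdot}_\ell$, so
\[
|t|\,\pi(\bar Lx)\le\pi(e^{t\bar L}x)+\pi(x)+49t^2\tn{x}_\ell .
\]
Multiply \eqref{lin} by $|t|$ and substitute:
\[
|t|\,\tn{x}_\ell\le8M\big(\pi(x)+\pi(e^{t\bar L}x)\big)+196Mt^2\tn{x}_\ell .
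\]
For $|t|\le t_0$ the last term is at most half of the left side.
\end{proof}

\subsection{Deriving the generic lower bound: proof of Theorem \ref{t3}}

\begin{proof}[Proof of Theorem \ref{t3}]
Lemma \ref{lbd} with $\ell=1$ gives $\|L\|\lesssim1$. Choose $t_1\asymp1$ with $2t_1\le t_0$ and $t_1\|L\|\le1/4$. Then $V_s=e^{st_1L}$ is a tilt of size at most $|s|/2$. Put $b^s=V_sb$. By \eqref{red} and Lemma \ref{lsign},
\begin{equation}\label{rpsi}
\R_N^*(s)\ge\Psi_N(b^s)/15 .
\end{equation}
It therefore suffices to prove
\begin{equation}\label{psipair}
\Psi_N(b^s)+\Psi_N(b^{s'})\gtrsim(s-s')^2\,\Phi_N/(\log k_N)^2 .
\end{equation}

Write $k=k_N$ and $\tau=\sigma^2/N$. By \eqref{bias}, \eqref{red} and the definition of $k_N$,
\[
\sum_{j>k}(b_j^s)^2\le2\B_{b^s}(\mu_k)\le8k\tau ,
\]
and the same holds for $s'$. So the set
\[
S=\{j>k:\ (b_j^s)^2>\tau\ \text{ or }\ (b_j^{s'})^2>\tau\}
\]
has at most $16k$ elements. Let $\ell$ be the least index with $n_\ell\ge64k/c_*^2$. Then $|S|\le c_*^2n_\ell/4$, and all indices in the blocks $I_i$ with $i\ge\ell$ exceed $k$. Also $4^\ell\asymp k$, so that $\rho^\ell\asymp\mu_k$ and $\ell\lesssim\log k$.

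Let $x=\Lambda^{-1}b^s$ and $t=t_1(s'-s)$. Then $|t|\le t_0$ and $e^{t\bar L}x=\Lambda^{-1}b^{s'}$. By the choice of $S$,
\[
\pi(x)^2\lesssim\Psi_N(b^s),\qquad \pi(e^{t\bar L}x)^2\lesssim\Psi_N(b^{s'}).
\]
Proposition \ref{punc} now gives
\[
\Psi_N(b^s)+\Psi_N(b^{s'})\gtrsim t^2\tn{x}_\ell^2\gtrsim\frac{t^2}{\ell^2}\big(p_\ell(x)^2+h_\ell(x)^2\big).
\]
For $j\in I_i$, the weight $\mu_k^2/(\mu_j^2+\mu_k^2)$ is $\lesssim\min\{1,\rho^{2(\ell-i)}\}$. Hence
\[
p_\ell(x)^2+h_\ell(x)^2\gtrsim\B_{b^s}(\mu_k)\ge\B(\mu_k)/4 .
\]
Finally, since $k\ge2$ is minimal and $\B(\la)/\la^2$ is decreasing,
\[
\B(\mu_k)\ge(\mu_k/\mu_{k-1})^2\,\B(\mu_{k-1})\gtrsim(k-1)\tau\ge\Phi_N/2 .
\]
This proves \eqref{psipair}.
\end{proof}

\subsection{Proofs of Corollary \ref{c2} and Corollary \ref{c3}}

\begin{proof}[Proof of Corollary \ref{c2}]
For large $N$ we have $2\le k_N\le N/M_0$, and Theorem \ref{t2} gives $\R_N^{\rm RLS}(s)\lesssim\Phi_N$ for all $s$. Two distinct values of $s$ with the property in (i) would then contradict \eqref{pair}.

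For (ii), the first inequality holds because RLS is a Gram rule. Let
\[
E_i=\{s:\ \R_{2^i}^*(s)<i^{-9/2}\Phi_{2^i}\}.
\]
By \eqref{pair}, for large $i$ the set $E_i$ lies in an interval of length $\lesssim i^{-5/4}$. By the Borel--Cantelli lemma, almost every $s$ belongs to only finitely many $E_i$. Fix such an $s$, and let $N\le2^i<2N$. Extra labels can be ignored, so $\R_N^*(s)\ge\R_{2^i}^*(s)$. Since $k_N$ is nondecreasing, $\Phi_N\le2\Phi_{2^i}$. Thus for large $N$,
\[
\R_N^{\rm RLS}(s)\lesssim\Phi_{2^i}\le i^{9/2}\R_N^*(s),
\]
and (ii) follows because $i^{9/2}=o((\log N)^5)$.

For (iii), condition \eqref{source} gives $\Psi_N(b)\le\sigma^2k/N+\mu_k^{2\theta+1}\|g^*\|^2$ for every $k$. Hence $\Psi_N(b)=O(N^{-(2\theta+1)/(2\theta+\alpha+1)})$. For $\theta>1/2$, \eqref{sat} shows that this is $o(\Phi_N/(\log N)^2)$. Apply \eqref{psipair} with $s'=0$, and then \eqref{rpsi} and \eqref{sat}.
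\end{proof}

\begin{proof}[Proof of Corollary \ref{c3}]
Here $T_{C,K}=L_K^{1+\nu}$, so \eqref{source} says that $\beta^*\in\mathcal H_{K'}$. Also $T_{C,K'}=T_{C,K}^{2\theta+1}$. By \eqref{loewner} and the min-max principle, the eigenvalues of $T_{C_V,K'}$ are of order $j^{-(2\theta+1)/\alpha}$, uniformly over tilts. Linear functionals of $X_V$ have the form $z\cdot x$, so $X_V$ satisfies (A2).

For the pair $(X_V,K')$, the inequality $\mu\la^2/(\mu^2+\la^2)\le\la/2$ shows that the bias \eqref{bias} is at most $\la\|\beta^*\|_{K'}^2/2$. Apply Theorem \ref{t2} to this pair, with the trivial tilt and $k=\lceil N^{\alpha/(2\theta+\alpha+1)}\rceil$.
\end{proof}

\section{An example}

Let $\Omega=[0,1]$, $K(u,v)=\min\{u,v\}$, $\beta^*(u)=\sin(\pi u/2)$, and
\[
X(u)=\sum_{j\ge1}z_j\,\frac{\sqrt2\,\sin((j-\frac12)\pi u)}{(j-\frac12)\pi},
\]
where the $z_j$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Then $C=K$ and $\mu_j=((j-\frac12)\pi)^{-4}$. Conditions (A1)--(A3) hold with $\alpha=1/4$, and $\|L_K^{1/2}X\|$ is bounded. The slope is the first eigenfunction of $L_K$, so \eqref{source} holds for every $\theta$.

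At $s=0$, the results of \cite{yfsz} give GDFL the rate $N^{-1+\varepsilon}$ for every $\varepsilon>0$. At every $s\neq0$, Corollary \ref{c2}(iii) shows that no Gram rule does better than $N^{-8/9}(\log N)^{-2}$, with any number of unlabeled curves. RLS attains $N^{-8/9}$ there by Theorem \ref{t2}. By Corollary \ref{c3}, RLS with a sufficiently high power of $L_K$ recovers the rate $N^{-1+\varepsilon}$ for all $s$.

\end{document}
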